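# A Short Convergence Proof for Noisy Worst-Case Group Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model that is both *fair* and *private* leads to an algorithm with two noisy parts: gradient descent on the model, and multiplicative reweighting of the groups. Cairney-Leeming, Sanyal and Lampert recently bounded its convergence rate using a duality gap, a truncation of the noise, and the regret theorem for Hedge. This note gives a short proof that needs none of these. The key observation is that the *reciprocal* of a group's weight is multiplied in each step by an average of exponentials. A single moment bound on this average controls the regret on the true losses, although the algorithm only sees noisy ones. The proof covers all learning rates and gives explicit constants.

## 1 Introduction

Worst-case group optimization (WGO) seeks a model whose largest loss over a set of groups is small. Under differential privacy, both the gradients and the group losses are perturbed before use. Cairney-Leeming et al. [2026], abbreviated CSL below, compare several private algorithms through one convergence theorem for a generic noisy scheme. This is their Theorem 2, stated formally in their appendix as "Convergence of `Stochastic-Noisy-WGO`". We take it as their main theorem. Their privacy accounting and sampling variance formulas are separate results and are not needed here.

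The difficulty is that the worst group for the final model depends on all the noise drawn during training, so it is not enough to bound the expected loss of each fixed group. The usual remedy is to bound the regret on the noisy losses, and then to remove the noise by a second argument. We ask: *can one estimate do both jobs?*

This note contributes:

1. A self-contained proof of the convergence theorem in which a single estimate on reciprocal weights replaces both arguments (Section 4).
2. A derivation of the rate of CSL at their learning rates. We make explicit two dependencies that their $O$-notation suppresses, and show that neither can be dropped (Section 6).

## 2 Worst-Group Optimization

There are $G\ge2$ nonempty datasets $S_1,\dots,S_G$, one per group, with $N$ points in total. Models lie in a closed convex set $\Theta\subset\mathbb R^d$ of diameter at most $2D$. This allows $D$ to bound either the norm or the diameter. The loss $\ell(z,\theta)\in[0,1]$ is convex and $L$-smooth in $\theta$.

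**Objective.** Write
$$
f_g(\theta)=\frac1{|S_g|}\sum_{z\in S_g}\ell(z,\theta),\qquad F(\theta)=\max_g f_g(\theta).
$$
Fix a minimizer $\theta^\star$ of $F$ on $\Theta$, and let $F^\star=F(\theta^\star)$.

**Gradient bound.** Let $G_0$ bound the group gradients at the optimum, so that $\|\nabla f_g(\theta^\star)\|\le G_0$ for all $g$. By smoothness, every $\theta\in\Theta$ and every probability vector $\lambda$ satisfy
$$
\Big\|\sum_g\lambda_g\nabla f_g(\theta)\Big\|\le 2LD+G_0. \tag{1}
$$
This is our only use of $L$ and $G_0$. It also holds if $G_0$ instead bounds the gradient of each weighted objective at its own minimizer.

## 3 Noisy WGO: The algorithm

**Algorithm 1** (`Stochastic-Noisy-WGO` of CSL). Given learning rates $\eta,\beta>0$, start from $\theta_1\in\Theta$ and $\lambda_{1,g}=1/G$. For $t=1,\dots,T$, set
$$
\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\eta(\tilde U_t+W_t)\big),
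\qquad
\lambda_{t+1,g}=\frac{\lambda_{t,g}\,e^{\beta Y_{t,g}}}{\sum_h\lambda_{t,h}\,e^{\beta Y_{t,h}}}.
$$
Return $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

As in the theorem of CSL, there is no clipping. Let $\mathbb E_t$ denote expectation given everything before step $t$, which determines $\theta_t$ and $\lambda_t$. The following properties hold conditionally on this past.

**Noisy gradients.** The sampled gradient $\tilde U_t$ has mean $U_t=\sum_g\lambda_{t,g}\nabla f_g(\theta_t)$, and $\mathbb E_t\|\tilde U_t-U_t\|^2\le v^2$. The privacy noise $W_t$ has mean zero given $\tilde U_t$, and $\mathbb E_t\|W_t\|^2\le\sigma^2$. Put $K=LD+G_0+\sigma+v$. Since the cross terms vanish, (1) gives
$$
\mathbb E_t\|\tilde U_t+W_t\|^2\le(2LD+G_0)^2+v^2+\sigma^2\le4K^2. \tag{2}
$$

**Noisy losses.** We have $Y_{t,g}=X_{t,g}+Z_{t,g}$, where $X_{t,g}\in[0,1]$ has mean $f_g(\theta_t)$. The $Z_{t,g}$ are centered Gaussians of variance at most $\tau^2$, independent of each other and of the vector $X_t$. In CSL, $X_{t,g}$ is the mean loss on a uniform batch from $S_g$, and $Z_{t,g}$ is $\mathcal N(0,\tau^2)$ divided by the size of that batch.

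**Exponential moments.** A centered Gaussian $Z$ of variance $s^2$ has $\mathbb Ee^{\beta Z}=e^{\beta^2s^2/2}$. We also use the lemma of Hoeffding [1963]:
$$
\mathbb Ee^{\beta V}\le e^{\beta\,\mathbb EV+\beta^2/2}\qquad\text{for any random variable }V\in[-1,1]. \tag{3}
$$
To see this, note that $\psi(\beta)=\log\mathbb Ee^{\beta V}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EV$. Moreover $\psi''\le1$, because $\psi''$ is the variance of $V$ under a tilted distribution.

## 4 Noisy WGO: Reciprocal weights

The weight update has a random denominator, which makes its expectation awkward. Inverting it removes the problem:
$$
\frac{\lambda_{t,g}}{\lambda_{t+1,g}}=\sum_h\lambda_{t,h}\,e^{\beta(Y_{t,h}-Y_{t,g})}. \tag{4}
$$
The left side telescopes when multiplied over $t$, and the expectation of the right side is an exponential moment.

**Theorem 1 (Convergence of noisy WGO).** *For all $T\ge1$ and all $\eta,\beta>0$, Algorithm 1 satisfies*
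$$
\mathbb EF(\bar\theta)-F^\star\le\frac{2D^2}{\eta T}+2\eta K^2+\frac{2\log G}{\beta T}+\beta\Big(\frac12+\tau^2\Big).
$$

*Proof.* Put $c=\frac12+\tau^2$, and define from the true losses
$$
\phi_t=\sum_h\lambda_{t,h}f_h(\theta_t),\qquad r_{t,g}=f_g(\theta_t)-\phi_t,\qquad R_g=\sum_{t=1}^Tr_{t,g}.
$$
Since each $f_g$ is convex,
$$
T\big(F(\bar\theta)-F^\star\big)\le\sum_{t=1}^T(\phi_t-F^\star)+\max_gR_g. \tag{5}
$$

**Model updates.** Convexity and $f_g(\theta^\star)\le F^\star$ give $\langle U_t,\theta_t-\theta^\star\rangle\ge\phi_t-F^\star$. Projection does not increase the distance to $\theta^\star$, so by (2),
$$
\mathbb E_t\|\theta_{t+1}-\theta^\star\|^2\le\|\theta_t-\theta^\star\|^2-2\eta(\phi_t-F^\star)+4\eta^2K^2.
$$
Taking expectations and summing over $t$ yields
$$
\mathbb E\sum_{t=1}^T(\phi_t-F^\star)\le\frac{2D^2}\eta+2\eta K^2T. \tag{6}
$$

**Group weights.** Fix $g$. Given the past, draw an index $H\sim\lambda_t$ independently of $X_t$. Then $X_{t,H}-X_{t,g}$ lies in $[-1,1]$ and has mean $-r_{t,g}$. Each $Z_{t,h}-Z_{t,g}$ is a centered Gaussian of variance at most $2\tau^2$, independent of $X_t$. Hence (4) and (3) give
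$$
\mathbb E_t\,\frac{\lambda_{t,g}}{\lambda_{t+1,g}}
\le e^{\beta^2\tau^2}\,\mathbb E_t\,e^{\beta(X_{t,H}-X_{t,g})}
\le e^{-\beta r_{t,g}+c\beta^2}. \tag{7}
$$
As $\lambda_{1,g}=1/G$ and $\lambda_{T+1,g}\le1$,
$$
e^{\beta R_g}\le\frac{e^{\beta R_g}}{\lambda_{T+1,g}}=G\prod_{t=1}^T\Big(e^{\beta r_{t,g}}\frac{\lambda_{t,g}}{\lambda_{t+1,g}}\Big).
$$
The past determines $r_{t,g}$, so by (7) each factor has conditional mean at most $e^{c\beta^2}$. The tower rule therefore gives $\mathbb Ee^{\beta R_g}\le Ge^{c\beta^2T}$. By Jensen's inequality,
$$
\mathbb E\max_gR_g\le\frac1\beta\log\sum_g\mathbb Ee^{\beta R_g}\le\frac{2\log G}\beta+c\beta T. \tag{8}
$$
Insert (6) and (8) into the expectation of (5), and divide by $T$. ∎

## 5 Relation to Prior Work

CSL first pass to the duality gap. Their comparison model then depends on the whole trajectory, which creates an extra noise term. For the weights they follow Zhou and Bassily [2024]: they condition on all noisy losses being bounded, cite the regret theorem for Hedge, and account separately for the complementary event. None of these steps appears above.

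The classical treatment of stochastic minimax problems is mirror descent [Nemirovski et al., 2009, Section 3]. It handles the random comparator with an auxiliary sequence of iterates driven by the noise, and applies a regret inequality to both sequences. Zhang et al. [2023] apply this theory to worst-group optimization and emphasize the dependence between the iterates and the noise. Our step (6) is the standard analysis of projected SGD. The decomposition (5) with a fixed $\theta^\star$ is also known; see Soma et al. [2022].

The closest result on the weights is Theorem 1 of Dinitz et al. [2023], who analyze Hedge under sub-Gaussian noise without truncation, using the logarithm of the total weight as a potential. In our notation they bound $\max_g\mathbb ER_g$, whereas (5) requires $\mathbb E\max_gR_g$. The shortest complete route we know from existing tools has two parts. Their potential argument compares $\sum_t\phi_t$ with the largest *noisy* cumulative loss. A separate maximal inequality then controls the $G$ martingales $\sum_t(f_g(\theta_t)-Y_{t,g})$. Each part needs its own one-step moment estimate and its own iteration over time. Our proof has one estimate, (7), and one iteration, and noisy cumulative losses never occur.

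Comparing one weight with the total weight goes back to the analysis of Hedge [Freund and Schapire, 1997]. The change here is to take the expectation of that ratio before taking any logarithm. This is analogous to the prior-posterior ratio martingale of Waudby-Smith and Ramdas [2020, Proposition 2.1], with $\lambda_1$ as the prior and $\lambda_t$ as the posterior. Inverse probabilities also appear in the analysis of policy gradient methods for bandits [Denisov and Walton, 2020]. We are not aware of an earlier use of (7) for noisy WGO. Our claim concerns the argument, as rates of order $1/\sqrt T$ are well established in the works above.

## 6 Learning Rate Analysis

CSL choose
$$
\eta=\frac D{K\sqrt T},\qquad\beta=\frac1A\sqrt{\frac{\log G}T},\qquad A=1+\sqrt{2\tau^2\log(GT^2)}, \tag{9}
$$
and state the rate
$$
O\Big(\frac{D(LD+G_0+\sigma+v)}{\sqrt T}\Big)+O\bigg(\sqrt{\frac{\tau^2\log G\,\log(N^2T)}T}\bigg). \tag{10}
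$$
They write $\sigma_{\rm DP}$ in place of $\sigma$, a point we return to below. We read the $n$ in their formal statement as the $N$ in their informal one.

**Corollary 2.** *With the learning rates (9),*
$$
\mathbb EF(\bar\theta)-F^\star\le\frac{4D(LD+G_0+\sigma+v)}{\sqrt T}+3\sqrt{\frac{\log G}T}+6\sqrt{\frac{\tau^2\log G\,\log(N^2T)}T}.
$$

*Proof.* For any $A>0$ with $A^2\ge\frac12+\tau^2$, substituting $\eta$ and $\beta$ into Theorem 1 gives the bound
$$
\frac{4DK}{\sqrt T}+3A\sqrt{\frac{\log G}T}. \tag{11}
$$
The $A$ in (9) qualifies because $2\log2\ge1$. It is at most $1+2\tau\sqrt{\log(N^2T)}$ because $G\le N$. ∎

Choosing $A=\sqrt{1/2+\tau^2}$ in (11) instead removes the logarithmic dependence on $N$ and $T$.

**Small loss noise.** The middle term of Corollary 2 is absorbed by the last one whenever $\tau^2\log(N^2T)\ge1$. This gives (10), in particular for every fixed $\tau>0$ as $T$ grows. The same term arises in the proof of CSL, from the summand $1$ in $A$, but is omitted from their final display.

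**Dimension.** The proof of CSL uses $\sigma_{\rm DP}^2$ as the second moment of the whole noise vector, which is our $\sigma^2$. Their pseudocode instead adds $W_t=\mathcal N(0,\sigma_{\rm DP}^2I)/|B|$ for a batch $B$. Theorem 1 covers this reading too. If all batches have at least $b$ points, we may take $\sigma^2=d\sigma_{\rm DP}^2/b^2$. Put $K_0=LD+G_0+\sigma_{\rm DP}+v$, so that $K^2\le\max\{1,d/b^2\}K_0^2$. With $\eta=D/(K_0\sqrt T)$, the first term of Corollary 2 is then replaced by
$$
4\max\{1,d/b^2\}\,\frac{DK_0}{\sqrt T}.
$$

Both dependencies belong to the algorithm, so no proof can avoid them.

**Proposition 3.** *With the learning rates (9), the bound (10) does not hold with absolute constants in either of the following cases:*

1. *$\tau=0$ is allowed.*
2. *$\sigma$ in (9) and (10) is replaced by the per-coordinate scale $\sigma_{\rm DP}$, and $d$ is unrestricted.*

*Proof sketch.* In the first case, small losses move the weights too slowly for the model to leave its starting point. In the second, high-dimensional noise followed by projection erases the gradient step. Appendix A gives the full proof.

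## 7 Conclusion and future directions

Convergence of noisy WGO follows from the usual distance recursion for SGD and one moment bound on the reciprocal group weights. The gradient sampler enters only through its mean and variance, so the result applies to every unbiased sampling scheme that CSL compare.

Like their theorem, ours does not treat clipping. However, the bound (8) uses nothing about how $\theta_t$ is computed from the past. An extension to clipped gradients would therefore only need to replace (6).

## Appendix A: Proof of Proposition 3

Both examples have $D=1$ and two groups of one point each.

**Small loss noise.** Let $T\ge3$, $\Theta=[0,1]$ and $\theta_1=0$. Use exact gradients and losses, so that $\sigma=v=\tau=0$. Then (9) gives $\beta=\sqrt{(\log2)/T}\le\frac12$. Take
$$
f_1(\theta)=\beta(1-\theta),\qquad f_2(\theta)=2\beta\theta.
$$
These losses lie in $[0,1]$, with $L=0$, $G_0=2\beta$, $\theta^\star=\frac13$ and $F^\star=2\beta/3$.

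Suppose $\theta_1=\dots=\theta_t=0$ for some $t\le T$. Then $\lambda_{t,1}/\lambda_{t,2}=e^{\beta^2(t-1)}\le2$. Hence $U_t=\beta(2\lambda_{t,2}-\lambda_{t,1})\ge0$, and projection gives $\theta_{t+1}=0$. By induction $\bar\theta=0$, so
$$
F(\bar\theta)-F^\star=\frac\beta3=\frac13\sqrt{\frac{\log G}T}.
$$
The expressions in (10) sum to $2\beta/\sqrt T$. The ratio of the error to this sum is $\sqrt T/6$, which is unbounded.

**Dimension.** Let $\Theta$ be the unit ball of $\mathbb R^d$, let $\theta_1=0$, and fix a unit vector $u$. Give both groups the loss $(1+\langle u,\theta\rangle)/2$, and use batches of size one with $\sigma_{\rm DP}=\tau=1$. Then $L=v=0$, $G_0=\frac12$, $F^\star=0$ and $W_t\sim\mathcal N(0,I)$. The learning rate $\eta$ does not depend on $d$.

Fix $T$ and let $d\to\infty$. We have $\theta_{t+1}=x/\max\{1,\|x\|\}$, where $x=\theta_t-\eta(u/2+W_t)$ satisfies
$$
|\langle u,x\rangle|\le1+\frac\eta2+\eta|\langle u,W_t\rangle|,\qquad\|x\|\ge\eta\|W_t\|-1-\frac\eta2.
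$$
The distribution of the first right-hand side does not depend on $d$, while the second tends to infinity in probability. Thus $\langle u,\theta_{t+1}\rangle\to0$ in probability, and also in mean, since it is bounded. It follows that $\mathbb EF(\bar\theta)-F^\star\to\frac12$ for every fixed $T$. The expressions in (10), however, do not depend on $d$ and tend to zero as $T$ grows. ∎
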